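# No DBA? More regret! Nearly tight bounds for bandits with structured rewards and unknown feature routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perera, Oetomo, Rubinstein and Borovica-Gajic improve the regret bound of their index-tuning bandit by a factor $m^{-1/2}$ when each reward is observed as $m$ components that depend on disjoint sets of features. Their *focused update* needs an expert to say which feature belongs to which component. How much of the gain remains when the learner has to find this out for itself?

We determine the answer up to factors subpolynomial in $m$ and polylogarithmic in the horizon $T$. We assume $d\ge m$ features, independent Gaussian component noise of equal variance, and $T$ at least a fixed polynomial in $d$ and the super-arm size. With no limit on the number of arms, the best possible factor is $m^{-1/4}$. When one of $K$ arms is pulled per round and contexts are fixed in advance, the minimax regret is
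$$m^{-1/4}\sqrt{dT\,\min\{K,\ \sqrt m\log K,\ d\}}.$$
Thus for $\sqrt m\le K\le e^{d/\sqrt m}$, observing all the components is essentially no better in the worst case than observing their sum. The lower bound uses almost complete orthonormal systems in which each vector can be cut into many small pieces, all orthogonal to the other vectors. The upper bound uses a new, computationally inefficient learner that passes an $m^{-1/2}$ share of the total residual to every component.

## 1 Introduction

A database reports more than the total benefit of an index. It times index creation, scans, maintenance and individual plan operators. Perera et al. [1] exploit such feedback in their extension of the C²UCB bandit [2]. They split the reward into $m$ components ($n_f$ in their notation), each with its own block of features and a $1/m$ share of the noise variance. Updating each block from its own component reduces the single-pull regret bound from $\tilde O(d\sqrt T)$ to $\tilde O(d\sqrt{T/m})$.

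The assignment of features to components, which we call the *routing*, comes from domain knowledge. A system meant to run without a database administrator (DBA) should ideally learn it. There is reason to hope that this is cheap. A routing takes only $d\log_2m$ bits to describe, which is comparable to the weight vector, and one might expect to pay for it just once.

We show that the cost is a polynomial factor in $m$, and that it persists at all long horizons. Table 1 gives the rates.

**Table 1.** Minimax regret with one pull per round, contexts fixed in advance, $d\ge m$ and $T\ge d^6$, omitting factors $m^{o(1)}$ and $(\log T)^{O(1)}$. The middle column is known [3, 4].

| Arms per round | Total reward only | All components, routing unknown |
|---|---|---|
| $2\le K\le\sqrt m$ | $\sqrt{dT}$ | $m^{-1/4}\sqrt{KdT}$ |
| $\sqrt m\le K\le e^{d/\sqrt m}$ | $\sqrt{dT\log K}$ | $\sqrt{dT\log K}$ |
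| $K\ge e^{d/\sqrt m}$ | $\sqrt{dT\min\{\log K,d\}}$ | $m^{-1/4}d\sqrt T$ |

Our contributions, all in the model of Section 2, are as follows.

- We prove that no learner retains the factor $m^{-1/2}$ without the routing. With two arms, the bound is tight up to logarithms and has an explicit constant.
- We construct *splittable* orthonormal systems with almost optimal parameters. They extend the lower bound to every number of arms while keeping the feature blocks disjoint.
- We introduce a *shared update* that attains the factor $m^{-1/4}$, including for combinatorial super arms and adaptively chosen contexts.

## 2 Problem Formulation

We write $[n]=\{1,\dots,n\}$, use a prime for transposition, and let $\|\cdot\|$ be the Euclidean norm, with $\|x\|_A^2=x'Ax$. Logarithms are natural. Constants denoted by $C$ or hidden in $O(\cdot)$ are absolute.

Fix integers $d\ge m\ge2$, $K\ge2$ and $\ell,T\ge1$. An instance has a weight vector $\theta\in\mathbb R^d$ with $\|\theta\|\le1$ and a routing $\phi:[d]\to[m]$. Let $\theta_f$ agree with $\theta$ on $\phi^{-1}(f)$ and vanish elsewhere, so that $\theta=\sum_f\theta_f$. The learner knows neither $\theta$ nor $\phi$.

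In round $t\in[T]$, the learner:

1. Sees a context $x_t(i)\in\mathbb R^d$ of norm at most 1 for each arm $i$. It also sees a family $\mathcal S_t$ of at most $K$ *super arms*, each a nonempty set of at most $\ell$ arms.
2. Plays some $s_t\in\mathcal S_t$.
3. Observes, for every $i\in s_t$ and $f\in[m]$,
$$y_{t,f}(i)=\theta_f'x_t(i)+\varepsilon_{t,f}(i),$$
where the noise variables are independent $\mathcal N(0,1/m)$.

With $x_t(s)=\sum_{i\in s}x_t(i)$, the *regret* is
$$\mathbb E\sum_{t=1}^T\Big[\max_{s\in\mathcal S_t}\theta'x_t(s)-\theta'x_t(s_t)\Big].$$
Let $\mathfrak R$ be its infimum over learners of its supremum over instances whose contexts and families $\mathcal S_t$ are fixed in advance.

**Remark 1.** This is the structured-reward model of [1, Section 5] with additive super-arm rewards, Gaussian noise, $R=S=1$ and an exact oracle, except that $\phi$ is withheld. The components of an arm sum to its ordinary reward, whose noise variance is 1.

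Define
$$\Psi=m^{-1/4}\sqrt{\ell dT\,\min\{K,\sqrt m\log K,d\}}$$
and, for a sufficiently large constant $C$,
$$\rho(m)=\exp\big(C(\log m)^{2/3}(\log\log m)^{1/3}\big)=m^{o(1)}.$$

**Theorem 1.** *Let $m$ exceed an absolute constant, $d\ge m$ and $T\ge d^6\ell^3$. Then $\mathfrak R\ge\Psi/\rho(m)$. Conversely, $\mathfrak R\le\Psi(\log T)^{C}$ if $\ell=1$. The same upper bound holds for every $\ell$ when the minimum in $\Psi$ equals $K$ or $d$.*

## 3 Background on Linear Bandits

**Focused updates.** When $\phi$ is known, the scatter matrix of [1] is block diagonal. For $\ell=1$ and unit regularisation, their confidence radius is $\tilde O(\sqrt{d/m})$ and their regret is $\tilde O(d\sqrt{T/m})$. This holds for any $K$, since the number of arms enters their proof only as a bound on the number pulled in a round.

We use two published results.

**Fact 1** ([3, Theorem 2]). Suppose $y_u=\vartheta'x_u+\varepsilon_u$, where $\|\vartheta\|\le1$, the $x_u$ are chosen adaptively, and the noise is conditionally $\sigma$-subgaussian. Let $W=I+\sum_ux_ux_u'$ and $\tilde\vartheta=W^{-1}\sum_ux_uy_u$. With probability at least $1-\delta$, at all times,
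$$\|\tilde\vartheta-\vartheta\|_W\le1+\sigma\sqrt{\log\det W+2\log(1/\delta)}.$$

**Fact 2** ([4, Theorem 1]). Consider an ordinary linear bandit with at most $K$ arms per round, contexts fixed in advance, contexts and weights of norm at most 1, and independent 1-subgaussian noise. Some learner has regret $O\big(\sqrt{dT\log T\log K}\big)\cdot(\log\log(KT))^{O(1)}$.

**From forecasts to actions.** We also need a standard consequence of the information-ratio bound for linear bandits [5] and minimax duality [6]. Appendix A includes its proof.

**Lemma 1.** *Let $\mathcal S$ be finite, and let the vectors $x(s)$, $s\in\mathcal S$, span a space of dimension at most $\kappa$. For any real forecasts $\hat r(s)$ and any $\Gamma>0$, there is a distribution $p$ on $\mathcal S$ such that, for all $\|\theta\|\le1$,*
$$\max_s\theta'x(s)-\mathbb E_{s\sim p}\,\theta'x(s)\le\frac{\kappa}{4\Gamma}+\Gamma\,\mathbb E_{s\sim p}\big(\theta'x(s)-\hat r(s)\big)^2.$$

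## 4 Lower Bounds for Unknown Routing

The plan is to spread the advantage of the best arm over about $\sqrt m$ unknown components. A weak signal spread in this way is about as hard to detect from all $m$ components as from their sum.

The obstacle is that a feature can feed only one component. Giving each arm $\sqrt m$ private features works for two arms, but wastes too many dimensions when there are more. We need almost $\sqrt m$ orthogonal arms to share the *same* $\sqrt m$ features. Whichever arm is best, its weight vector must break into almost $\sqrt m$ disjoint pieces, none of which responds to any other arm.

### 4.1 Splittable Systems

**Definition 1.** An *$(n,a,k)$-splittable system* consists of vectors $v_1,\dots,v_a\in\mathbb R^n$ and, for each $i\in[a]$, a partition of $[n]$ into $k$ equal blocks $D_{i,1},\dots,D_{i,k}$, such that
$$\sum_{u\in D_{i,j}}v_i(u)\,v_h(u)=\frac{\mathbf 1[h=i]}{k}\qquad\text{for all }i,h\in[a],\ j\in[k].\tag{1}$$

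Summing over $j$ shows that the vectors are orthonormal, so $a,k\le n$. Discarding vectors leaves a splittable system.

**Example 1.** In $\mathbb R^{2k}$, take $v_1=k^{-1/2}(1,0,1,0,\dots)$ and $v_2=k^{-1/2}(0,1,0,1,\dots)$, with consecutive pairs as blocks. This system is $(2k,2,k)$-splittable.

Disjoint supports, as in this example, force $ak\le n$. The next lemma makes both $a$ and $k$ equal to $n^{1-o(1)}$.

**Lemma 2.** *For an integer $L\ge2$, put $b=L^2$, $M=b^L$ and $P=b^{L+2}$. There is an $(n_L,a_L,k_L)$-splittable system with*
$$n_L=2P^b,\qquad a_L=M^{b-2}/b,\qquad k_L=P^{b-L}.$$

*Proof.* The squared norm takes at most $bM^2$ values on $\{0,\dots,M-1\}^b$. Hence this grid contains a set $A$ of $a_L$ points of equal norm.

Let $G=\mathbb Z_P^b$ and $\omega=e^{2\pi\mathrm i/P}$. Index coordinates by $G\times\{0,1\}$, and for $z\in A$ set
$$v_z(g,0)=|G|^{-1/2}\cos(2\pi g'z/P),\qquad v_z(g,1)=|G|^{-1/2}\sin(2\pi g'z/P).$$
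For every $U\subseteq G$ and $y,z\in A$,
$$\sum_{u\in U\times\{0,1\}}v_z(u)v_y(u)=\frac1{|G|}\,\mathrm{Re}\sum_{g\in U}\omega^{g'(y-z)}.\tag{2}$$

Fix $z\in A$ and expand its entries in base $b$:
$$z=\sum_{l=0}^{L-1}b^lz_l,\qquad z_l\in\{0,\dots,b-1\}^b.$$
Let $V_z$ be the subgroup of $G$ generated by $z_0,\dots,z_{L-1}$. It is a quotient of $\mathbb Z_P^L$, so its order divides $P^L$. Its number of cosets is therefore a multiple of $k_L$. Split $G$ into $k_L$ equal sets $U$, each a union of cosets. The blocks for $z$ are the sets $U\times\{0,1\}$.

If $y=z$, then (2) equals $|U|/|G|=1/k_L$.

If $y\ne z$, equality of norms gives $z'(y-z)=-\|y-z\|^2/2\ne0$. So some digit vector satisfies $z_l'(y-z)\ne0$. This integer has absolute value less than $b\cdot b\cdot M=P$, and thus $\omega^{z_l'(y-z)}\ne1$. Since $U+z_l=U$, multiplying the complex sum in (2) by this number leaves it unchanged. The sum is therefore zero. ∎

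### 4.2 From Splittable Systems to Regret

**Lemma 3.** *Suppose an $(n,a,k)$-splittable system exists with $a\ge2$, $k\le\sqrt m$ and $8n\le d$. Let $N=\lfloor d/(8n)\rfloor$, and let $c\in[N]$ satisfy $a^c\le K$. For $T\ge d^2$,*
$$\mathfrak R\ge\frac k{288}\sqrt{\frac{ac\,\ell dT}{nm}}.$$
*If $m$ divides $d$ and $d\ge2mn/k$, the bound holds even when every component is promised to own exactly $d/m$ features.*

*Proof.* We fix the contexts and draw $(\theta,\phi)$ at random. It suffices to bound the average regret of a deterministic learner.

*Contexts.* Put
$$J=\lfloor N/c\rfloor,\qquad H=\lfloor T/J\rfloor,\qquad\epsilon^2=\frac a{20\,m\ell H}.$$
Then $J\ge N/(2c)$ and $H\ge T/(2J)$. Place $cJ\le N$ copies of the system on disjoint coordinates, and write $v^g_i$ for vector $i$ of copy $g$.

There are $J$ phases of $H$ rounds, each using its own $c$ copies. In a phase, a super arm specifies an index $i_g\in[a]$ for each of these copies. It consists of $\ell$ arms with the common unit context $c^{-1/2}\sum_gv^g_{i_g}$. This gives $a^c\le K$ super arms. Any remaining rounds have zero contexts.

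*Weights.* Draw independent uniform indices $I_g\in[a]$, and set
$$\theta=\sqrt c\,k\epsilon\sum_gv^g_{I_g}.$$
This is admissible because
$$\|\theta\|^2=c^2Jk^2\epsilon^2\le\frac{c^2J^2a}{10T}\le\frac{N^2n}T\le1.$$

*Routing.* Let $w=\lfloor m/k\rfloor\ge k$, and choose $k$ disjoint groups of $w$ components. Arrange the copies in layers of $\lceil w/2\rceil$, with the last layer possibly smaller. Independently for every layer and every $j\in[k]$, draw a uniform injection $g\mapsto F_{g,j}$ from the layer into group $j$. These draws are independent of the $I_g$. Route block $D_{I_g,j}$ of copy $g$ to component $F_{g,j}$.

A component receives at most one block per layer. Since $w\ge m/(2k)$, its number of features is at most
$$\frac nk\Big(\frac{2N}w+1\Big)\le\frac d{2m}+\frac nk.$$
Unused features have weight zero and may be routed arbitrarily. Under the additional hypothesis, we use them to fill every component to exactly $d/m$ features.

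By (1), copy $g$ has a simple effect during its phase. If $i_g=I_g$, it adds $\epsilon$ to the means of components $F_{g,1},\dots,F_{g,k}$ of each pulled arm. Otherwise it adds nothing to any component. Regret is therefore a sum over copies, with cost $\ell k\epsilon$ for each choice $i_g\ne I_g$.

*One copy.* Fix $g$, and condition on the draws of all other copies. The index $I_g$ remains uniform. Independently of it, the $F_{g,j}$ are independent and uniform on disjoint sets $U_j$. Here $U_j$ is the part of group $j$ not used by the rest of the layer, so $|U_j|\ge w/2$.

Generate the observations of this phase from $a$ stacks of Gaussian $m\times\ell$ arrays. Whenever the learner chooses $i_g=i$, it receives the next array of stack $i$, plus the contribution of the other copies. That contribution is determined by its action and our conditioning.

Let $\mathbb P_0$ be the law under which all stacks are pure noise. Let $\mathbb P_i$ be the law given $I_g=i$, averaged over the $F_{g,j}$. It differs from $\mathbb P_0$ only in that rows $F_{g,1},\dots,F_{g,k}$ of stack $i$ have mean $\epsilon$. Copy $g$ contributes nothing outside its phase.

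Let $N_i$ count the choices $i_g=i$, and put
$$\tau=\Big\lfloor\frac H{\lfloor a/2\rfloor+1}\Big\rfloor\le\min\Big\{\frac H2,\frac{2H}a\Big\}.$$
At most $a/2$ of the counts can exceed $\tau$, so
$$\frac1a\sum_i\mathbb P_0(N_i\le\tau)\ge\frac12.\tag{3}$$

The event $\{N_i\le\tau\}$ says that array $\tau+1$ of stack $i$ is never requested. It depends on that stack only through its first $\tau$ arrays. On those arrays, let $Z_f$ be the likelihood ratio for shifting row $f$ by $\epsilon$. Under $\mathbb P_0$ the $Z_f$ are independent, with mean 1 and second moment $e^{m\ell\tau\epsilon^2}\le e^{1/10}$. The likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on these arrays is
$$Z=\prod_{j=1}^k\frac1{|U_j|}\sum_{f\in U_j}Z_f.$$
Consequently,
$$\mathbb E_0Z^2\le\Big(1+\frac{2(e^{1/10}-1)}w\Big)^k\le\exp\big(2(e^{1/10}-1)\big)<\frac54.$$
The total variation distance is at most $\frac12(\mathbb E_0Z^2-1)^{1/2}\le\frac14$. With (3), this gives
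$$\frac1a\sum_i\mathbb P_i(N_i\le\tau)\ge\frac14.$$
Since $\tau\le H/2$, copy $g$ contributes expected regret at least $H\ell k\epsilon/8$.

*All copies.* We have $c^2J^2H\ge cNT/4\ge cdT/(64n)$. The total regret is therefore at least
$$\frac{cJH\ell k\epsilon}8=\frac k8\sqrt{\frac{a\ell\,c^2J^2H}{20m}}\ge\frac k{64\sqrt{20}}\sqrt{\frac{ac\,\ell dT}{nm}},$$
and $64\sqrt{20}<288$. ∎

**Theorem 2.** *Let $d\ge m$, $K\ge2$ and $T\ge d^2$.*

*(a) If $m\ge256$, then $\mathfrak R\ge\frac1{300}\,m^{-1/4}\sqrt{\ell dT}$.*

*(b) If $m\ge2^{66}$, then $\mathfrak R\ge\Psi/\rho(m)$.*

*When $m$ divides $d$, the bounds also hold under the promise of equal block sizes, provided $d\ge4m$ in (a) and $d\ge m\rho(m)$ in (b).*

*Proof.* For (a), apply Lemma 3 to Example 1 with $c=1$ and $k=\lfloor\sqrt m\rfloor\ge\frac{15}{16}\sqrt m$. Here $8n\le16\sqrt m\le d$.

For (b), note that $n_2=2^{33}\le\sqrt m$. Choose the largest $L$ with $n_L\le\sqrt m$, and put $\rho_0=\sqrt m/a_L$. The formulas of Lemma 2 give
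$$k_L\ge a_L,\qquad\frac{n_L}{a_L}=2b^{2b+2L+1},\qquad\log n_L=\log2+2L^2(L+2)\log L.$$
Hence $\log\rho_0\le\log(n_{L+1}/a_L)=O(L^2\log L)$. As $L^3\log L\le\log m$, this is $O\big((\log m)^{2/3}(\log\log m)^{1/3}\big)$.

Keep $a=\min\{K,a_L\}$ of the vectors, and take $c=\min\{N,\lfloor\log K/\log a\rfloor\}$. If $K\le a_L$, then $ac=K$. Otherwise $a=\sqrt m/\rho_0$ and
$$c\ge\min\Big\{\frac d{16\sqrt m},\frac{\log K}{\log m}\Big\}.$$
In both cases,
$$ac\ge\frac{\min\{K,\sqrt m\log K,d\}}{16\rho_0\log m}.$$
Also $k_L/\sqrt{n_Lm}\ge m^{-1/4}/\rho_0$. Lemma 3 now yields
$$\mathfrak R\ge\frac{\Psi}{1152\,\rho_0^{3/2}\sqrt{\log m}}\ge\frac\Psi{\rho(m)}.$$
The last assertion follows because $n/k=2$ in (a), and $2n/k\le2\rho_0\le\rho(m)$ in (b). ∎

## 5 A Matching Bandit with Shared Updates

The learner keeps a separate distribution over sparse weight vectors for each component. It trains component $f$ on that component's observation *plus a share of the residual of the total reward*. A coarse ridge regression first confines all forecasts to short intervals.

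**Theorem 3.** *Let $d\ge m\ge2$ and $\Lambda=\log(d\ell T)$. Without knowing $\phi$, Algorithm 1 has regret*
$$O\Big(m^{-1/4}\sqrt{\min\{K,d\}\,\ell dT\Lambda}+d^2m\ell^2\Lambda^2\Big).$$
*This also holds if the contexts and feasible super arms depend on earlier rounds.*

### 5.1 The Algorithm

**Candidates.** Let $Q=d^3\ell T$ and $\mathcal H=(Q^{-1}\mathbb Z\cap[-1,1])^d$. The prior $\pi$ on $\mathcal H$ has independent coordinates. Each takes every nonzero value with probability $1/(4dmQ)$, and is zero with probability $1-1/(2dm)$.

**Parameters.** Set
$$\gamma=\frac1{\sqrt m},\qquad\eta=\frac m{32},\qquad\zeta=\frac1{m\sqrt\ell},\qquad\beta=1+\sqrt{\frac{d\log(1+T)+2\log(mT)}m},$$
$$\kappa=\min\{K,d\},\qquad\mathcal E=\frac{20\,d\log(4dmQ)}{\sqrt m},\qquad\Gamma=\sqrt{\frac{\kappa T}{4\ell\mathcal E}}.$$

**Algorithm 1.** Start with $W=I$, and with $\tilde\theta_f=0$ and $w_f=\pi$ for all $f$. Round $t$ is *coarse* if some arm of a feasible super arm has $2\beta\|x_t(i)\|_{W^{-1}}>\zeta$. Otherwise it is *fine*.

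In a coarse round, choose one such arm and play a super arm containing it. Use that arm's observations to update $W$ and the $m$ ridge estimates $\tilde\theta_f$, as in Fact 1.

In a fine round:

1. For each $h\in\mathcal H$, component $f$ and arm $i$, clip $h'x_t(i)$ to the interval of length $\zeta$ centred at $\tilde\theta_f'x_t(i)$. Call the result $q^h_{t,f}(i)$.
2. Forecast $\hat\mu_{t,f}(i)=\sum_hw_f(h)q^h_{t,f}(i)$ and $\hat r_t(i)=\sum_f\hat\mu_{t,f}(i)$.
3. Draw $s_t$ from the distribution of Lemma 1 for the vectors $x_t(s)$ and forecasts $\sum_{i\in s}\hat r_t(i)$.
4. For $i\in s_t$, form the *shared labels*
$$z_{t,f}(i)=y_{t,f}(i)+\gamma\Big(\sum_{j=1}^my_{t,j}(i)-\hat r_t(i)\Big).$$
5. Multiply $w_f(h)$ by $\exp\big(-\eta\sum_{i\in s_t}(q^h_{t,f}(i)-z_{t,f}(i))^2\big)$, and normalise each $w_f$.

### 5.2 Regret Analysis

Call it a *failure* if $\|\tilde\theta_f-\theta_f\|_W>\beta$ for some $f$. Since $\det W\le(1+T)^d$, Fact 1 and a union bound show that a failure ever occurs with probability at most $1/T$. Let $\mathcal T$ be the set of fine rounds that begin before any failure. Whether $t\in\mathcal T$ is determined before $s_t$ is drawn.

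For $t\in\mathcal T$, regard forecasts and labels as vectors indexed by $i\in s_t$. Define
$$\mu_{t,f}(i)=\theta_f'x_t(i),\qquad e_{t,f}=\mu_{t,f}-\hat\mu_{t,f},\qquad E_t=\sum_fe_{t,f}.$$
The numbers $\mu_{t,f}(i)$, $\hat\mu_{t,f}(i)$ and $q^h_{t,f}(i)$ lie in one interval of length $\zeta$. Therefore
$$\|q^h_{t,f}-\hat\mu_{t,f}\|\le\frac1m,\qquad\|e_{t,f}\|\le\frac1m,\qquad\|E_t\|\le1.\tag{4}$$
The shared labels satisfy
$$z_{t,f}=\mu_{t,f}+\gamma E_t+\xi_{t,f},\qquad\xi_{t,f}=\varepsilon_{t,f}+\gamma\sum_j\varepsilon_{t,j}.\tag{5}$$
For fixed $f$, given the past and $s_t$, the entries of $\xi_{t,f}$ are independent centred Gaussians of variance $(2+2\gamma)/m\le4/m$.

Each component obeys the usual exponential-weights inequality, which we verify for these labels in Appendix A.

**Lemma 4.** *For every $f\in[m]$ and $h\in\mathcal H$,*
$$\mathbb E\sum_{t\in\mathcal T}\Big(\|\hat\mu_{t,f}-z_{t,f}\|^2-\|q^h_{t,f}-z_{t,f}\|^2\Big)\le\frac1\eta\log\frac1{\pi(h)}.$$

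Summing these inequalities controls the error of the total forecast.

**Lemma 5.** $\mathbb E\sum_{t\in\mathcal T}\|E_t\|^2\le\mathcal E$.

*Proof.* Round the entries of $\theta_f$ toward zero to obtain $h_f\in\mathcal H$. Together the $h_f$ have at most $d$ nonzero entries. Each of the at most $md$ zero entries contributes at most $1/(dm)$ to the sum below, so
$$\sum_f\log\frac1{\pi(h_f)}\le1+d\log(4dmQ).$$

Clipping to an interval that contains $\mu_{t,f}(i)$ cannot increase the distance to it. Hence $\|q^{h_f}_{t,f}-\mu_{t,f}\|\le\delta$, where $\delta=\sqrt{\ell d}/Q\le1$. By (4) and (5), the conditional expectation of
$$\|q^{h_f}_{t,f}-z_{t,f}\|^2-\|\mu_{t,f}-z_{t,f}\|^2$$
is at most $\delta^2+2\gamma\delta\le3\delta$. Summed over $t$ and $f$, this is at most $3mT\delta\le3/m$.

Again by (5), the conditional expectation of $\|\hat\mu_{t,f}-z_{t,f}\|^2-\|\mu_{t,f}-z_{t,f}\|^2$ equals
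$$\|e_{t,f}+\gamma E_t\|^2-\|\gamma E_t\|^2=\|e_{t,f}\|^2+2\gamma\,e_{t,f}'E_t.$$
The cross terms sum over $f$ to $2\gamma\|E_t\|^2$. Applying Lemma 4 to each $h_f$ gives
$$\mathbb E\sum_{t\in\mathcal T}\Big(\sum_f\|e_{t,f}\|^2+2\gamma\|E_t\|^2\Big)\le\frac{35+32\,d\log(4dmQ)}m.\tag{6}$$
Drop the terms $\|e_{t,f}\|^2$, divide by $2\gamma$, and use $8d\log(4dmQ)\ge35$. ∎

*Proof of Theorem 3.* The squared forecast error of the played super arm is at most $\ell\|E_t\|^2$. By Lemmas 1 and 5, the rounds of $\mathcal T$ contribute regret at most
$$\frac{\kappa T}{4\Gamma}+\Gamma\ell\mathcal E=\sqrt{\kappa T\ell\mathcal E},$$
which is the first term of the theorem.

Every round costs at most $2\ell$. Rounds after a failure thus contribute at most $2\ell$ in expectation.

A coarse round multiplies $\det W$ by more than $1+\zeta^2/(4\beta^2)$. Since $\beta^2=O(d\Lambda/m)$, the number of coarse rounds is at most
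$$8\beta^2\zeta^{-2}d\log(1+T)=O(d^2m\ell\Lambda^2).$$
These rounds account for the second term. ∎

*Proof of Theorem 1.* The lower bound is Theorem 2(b).

For $T\ge d^6\ell^3$, we have $\Lambda=O(\log T)$ and $d^2m\ell^2\le\Psi$. Theorem 3 therefore gives the upper bound when the minimum in $\Psi$ is $K$ or $d$.

In the remaining case, $\ell=1$, $\Psi=\sqrt{dT\log K}$ and $\log K\le d\le T$. Add up the components and apply Fact 2, noting that $\log\log(KT)=O(\log T)$. ∎

### 5.3 Why Not Learn Each Component Separately?

With $\gamma=0$, inequality (6) controls only $\sum_f\|e_{t,f}\|^2$. The errors might all point in the same direction, and Cauchy–Schwarz then gives only $\tilde O(d)$ for the cumulative squared error of the total. Ordinary regression on the total reward already achieves that.

Sharing the residual penalises aligned errors directly. The choice $\gamma=m^{-1/2}$ is, up to a constant, the largest that keeps the label variance at $O(1/m)$. It gives cumulative squared error $\tilde O(d/\sqrt m)$, and Theorem 2(a) shows that the resulting regret exponent is optimal.

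## 6 Related Work

**Structured rewards.** The model and the known-routing guarantee come from Perera et al. [1]. Wang et al. [7] study Gaussian-process bandits with a known decomposition. Cortes, Mansour and Mohri [8] consider linear components of dimensions $d_f$ on a dependency graph. They prove upper and lower bounds with leading term $\sqrt T\sum_fd_f$, and also give a routine for learning the graph. Their lower bound adds up independent linear bandits and applies when the structure is known. At our noise level it has order $d\sqrt{T/m}$, which Theorem 2 exceeds by $m^{1/4-o(1)}$ when the routing is hidden.

**Unknown interference.** Bandits with network interference also observe many outcomes whose sparse dependencies may be unknown [9–11]. Their actions assign treatments to units, and one treatment may affect several outcomes. Here the contexts are arbitrary and each feature affects just one component. I am not aware of an earlier determination of the minimax cost of an unknown feature partition.

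**Sparse signals.** The threshold at $\sqrt m$ active coordinates, and the second-moment argument in Lemma 3, come from sparse detection and linear-functional estimation [12–14]. Generating observations from stacks is a standard bandit device [15]. The new step is to realise many such testing problems on common features while keeping the components disjoint.

**Locally decodable codes.** A splittable system gives a real linear code in which each message coordinate has $k$ disjoint recovery sets. Lemma 2 borrows the equal-norm set from Behrend [16]. It borrows decoding by characters on cosets from matching-vector codes [17–19], where spheres also appear. Replacing the single direction $z$ by its $L$ digit vectors lets the modulus be close to $M$ rather than $M^2$. This is what makes $a$ almost linear in $n$.

**Regression-based bandits.** The reduction from decisions to forecasts follows [5, 6, 20]. Exponential weights with sparsity priors are established tools in online regression [21], and have been applied to sparse bandits [22]. The new ingredient of Section 5 is the shared label, together with inequality (6).

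## 7 Discussion and Future Avenues

**Few components.** The implementation in [1] uses two separate updates, whereas our results concern growth in $m$. Theorem 2(a) has an explicit constant. Theorem 2(b) determines an exponent and is uninformative at practical sizes. Better splittable systems would reduce its loss $\rho(m)$.

**Computation.** Algorithm 1 enumerates exponentially many candidates. Whether a polynomial-time learner attains the factor $m^{-1/4}$ is open.

**The middle regime.** When the minimum in $\Psi$ is $\sqrt m\log K$, our matching upper bound needs $\ell=1$ and contexts fixed in advance. Adaptive contexts can increase regret polynomially even for ordinary finite-armed linear bandits [23], so the answer for them may differ.

## 8 Conclusions

The factor $m^{-1/2}$ gained by focused updates depends on knowing where each feature belongs. Without that knowledge, at long horizons and up to lower-order factors, the best possible gain is $m^{-1/4}$ with two arms or with unrestricted arms. For single pulls from a wide intermediate range of arm counts, the worst-case polynomial gain disappears.

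## Appendix A: Deferred Proofs

*Proof of Lemma 1.* For $\|\theta\|\le1$, consider the vector indexed by $s\in\mathcal S$ with entries
$$\max_u\theta'x(u)-\theta'x(s)-\Gamma\big(\theta'x(s)-\hat r(s)\big)^2.$$
These vectors have a compact convex hull. By the minimax theorem, it suffices to fix a finitely supported distribution of $\theta$ and find a $p$ whose average payoff is at most $\kappa/(4\Gamma)$.

Let $s^*$ be a maximiser for $\theta$, and let $p$ be its law. Put $\bar\theta=\mathbb E\theta$ and $\Sigma=\mathbb E\,x(s^*)x(s^*)'$, with pseudoinverse $\Sigma^+$. Almost surely $x(s^*)$ lies in the range of $\Sigma$. An independent draw $s\sim p$ therefore has average regret
$$\mathbb E(\theta-\bar\theta)'x(s^*)\le\sqrt{\mathbb E\|x(s^*)\|_{\Sigma^+}^2}\,\sqrt{\mathbb E\|\theta-\bar\theta\|_\Sigma^2}\le\frac\kappa{4\Gamma}+\Gamma\,\mathbb E\|\theta-\bar\theta\|_\Sigma^2,$$
where we used $\mathbb E\|x(s^*)\|^2_{\Sigma^+}=\operatorname{rank}\Sigma\le\kappa$. Finally,
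$$\mathbb E\|\theta-\bar\theta\|_\Sigma^2=\mathbb E_{s\sim p}\operatorname{Var}_\theta\big(\theta'x(s)\big)\le\mathbb E_{s\sim p}\mathbb E_\theta\big(\theta'x(s)-\hat r(s)\big)^2.\qquad∎$$

*Proof of Lemma 4.* Fix $f$, and define
$$\Phi_t=\sum_h\pi(h)\exp\Big(\eta\sum_{j\in\mathcal T,\,j\le t}\big[\|\hat\mu_{j,f}-z_{j,f}\|^2-\|q^h_{j,f}-z_{j,f}\|^2\big]\Big).$$
Then $\Phi_0=1$, and $\Phi_t=\Phi_{t-1}$ for $t\notin\mathcal T$.

Let $t\in\mathcal T$. All earlier fine rounds also belong to $\mathcal T$, so the summands of $\Phi_{t-1}$ are proportional to the current weights $w_f$. Put
$$u_h=q^h_{t,f}-\hat\mu_{t,f},\qquad g=e_{t,f}+\gamma E_t,\qquad\nu_h=2\eta\,u_h'g.$$
By (5),
$$\frac{\Phi_t}{\Phi_{t-1}}=\sum_hw_f(h)\exp\big(-\eta\|u_h\|^2+\nu_h+2\eta\,u_h'\xi_{t,f}\big).$$

Condition on the past and on $s_t$. The Gaussian moment generating function gives
$$\mathbb E\exp(2\eta\,u_h'\xi_{t,f})\le\exp\big(8\eta^2\|u_h\|^2/m\big)=\exp\big(\eta\|u_h\|^2/4\big).$$
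By (4), $\|g\|\le2/\sqrt m$ and $\|u_h\|\le1/m$. Thus $\nu_h^2\le\eta\|u_h\|^2/2$ and $|\nu_h|\le1/8$. Since $e^{\nu-\nu^2}\le1+\nu$ for $|\nu|\le1/2$, the conditional expectation of $\Phi_t/\Phi_{t-1}$ is at most
$$\sum_hw_f(h)e^{\nu_h-\nu_h^2}\le1+\sum_hw_f(h)\nu_h=1.$$
The equality uses $\sum_hw_f(h)u_h=0$.

Hence $\mathbb E\Phi_T\le1$, and Jensen's inequality gives $\mathbb E\log\Phi_T\le0$. Bounding $\Phi_T$ below by its summand for $h$ proves the lemma. ∎
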